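\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{hbp}{lop}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}

\title{Unbiased Monte Carlo for Gaussian-based targets:\\ the sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when expectations under a measure that has a density with respect to an infinite-dimensional Gaussian can be estimated without bias, with finite variance and in finite expected time. Suppose that the covariance eigenvalues decay like $\ell^{-2a}$, that the density and the test function have H\"older smoothness $s>0$, and that an evaluation at a point with $n$ non-zero Karhunen--Lo\`eve coefficients, the last of which has index $m$, takes time $n^{\theta_1}m^{\theta_2}$, where $\theta=\theta_1+\theta_2\ge1$. We prove that such estimation is possible over the whole class if and only if
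\[
\frac{\theta_1}{a-1/q}+\frac{\theta_2}{a-1/2}<2s\quad\text{and}\quad\theta_2<4a-2,
\qquad\text{where } q=\min\{\max\{s,2\},4\}.
\]
Agapiou, Roberts and Vollmer required $a>\theta+\frac12$ for bounded test functions and $a>2\theta+\frac12$ for unbounded ones. For $\theta=1$ these thresholds, $\frac32$ and $\frac52$, fall to $1$ for Lipschitz functions and to $\frac34$ with two derivatives. If only the non-zero coefficients are charged, three derivatives suffice for every $a>\frac12$. The estimator replaces the Gaussian by sparse signed product measures with the same low-order moments, and compares consecutive approximations in a single random coordinate.
\end{abstract}

\section{Introduction}

In Bayesian inference for an unknown function, the posterior $\mu$ is often specified by a density proportional to $e^{-g}$ with respect to a Gaussian prior $\mu_0$ on a Hilbert space. A computer can handle only finitely many coefficients of the unknown, and discarding the others biases the estimate of a posterior expectation $\E_\mu[f]$. Randomising the truncation removes the bias. If the resulting estimator has finite variance and finite expected computing time, then averages of independent copies converge at the square root rate in the computational budget.

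Whether both quantities can be kept finite depends on how fast the prior variances $\lambda_\ell\lesssim\ell^{-2a}$ decay. The model makes sense for every $a>\frac12$. Agapiou, Roberts and Vollmer \cite{ARV} constructed an estimator from coupled preconditioned Crank--Nicolson (pCN) chains. When a step in dimension $j$ costs $j^\theta$, their main theorems need $a>\theta+\frac12$ for bounded $f$ and $a>2\theta+\frac12$ for unbounded $f$. Even for linear cost this excludes the Brownian prior, for which $a=1$.

In this paper we find the exact condition on $a$, for every degree $s>0$ of H\"older smoothness of $f$ and $e^{-g}$. There are three regimes:
\begin{itemize}
\item for $s\le2$, truncation of the series attains the threshold $a>\frac12+\frac{\theta}{2s}$;
\item for $2<s\le4$, truncation gains nothing further, but evaluation at sparse random points does, and the threshold is $a>\frac{\theta+2}{2s}$ when only non-zero coefficients are charged;
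\item for $s>4$, the fourth moments of sparse points become the obstruction, and that threshold changes to $a>\frac14+\frac\theta{2s}$.
\end{itemize}
We treat a two-parameter family of costs which interpolates between charging for the highest index and charging for the number of non-zero coefficients. In each case we give an explicit estimator above the threshold, and prove that no algorithm succeeds at or below it. Our concern is existence: we do not track constants, and our estimator does not use a Markov chain.

\subsection{Overview of existing results}\label{sec:overview}

The randomisation device is due to McLeish \cite{McL} and Rhee and Glynn \cite{RG}; see also \cite{Vih}. We use its single-term form. Let $\Delta_0,\Delta_1,\dots$ be random variables which take expected times $t_0,t_1,\dots$ to generate, and let $N$ be independent of them with $\rp(N=i)>0$ for all $i$. Conditioning on $N$ shows that $Z=\sum_i\ind_{\{N=i\}}\Delta_i/\rp(N=i)$ and the time $\tau$ spent on $\Delta_N$ satisfy
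\begin{equation}\label{eq:single}
\E Z^2=\sum_{i\ge0}\frac{\E\Delta_i^2}{\rp(N=i)},\qquad
\E\tau=\sum_{i\ge0}t_i\,\rp(N=i),\qquad
\E Z=\sum_{i\ge0}\E\Delta_i,
\end{equation}
where the last identity holds whenever the first sum is finite.

The results closest to ours are Theorems 5.3 and 5.4 of \cite{ARV}. There $g$ is globally Lipschitz and satisfies a further condition which bounds the pCN acceptance probability from below. With $d(x,y)=1\wedge\|x-y\|$, unbiasedness, finite variance and finite expected time are obtained in two cases:
\begin{enumerate}
\item[(A)] $f$ is $s$-H\"older with respect to $d$ for some $s\in[\frac12,1]$, and $a>\theta+\frac12$;
\item[(B)] $f$ is $\frac12$-H\"older with respect to $\big(d(x,y)(1+e^{\|x\|}+e^{\|y\|})\big)^{1/2}$, and $a>2\theta+\frac12$.
\end{enumerate}
These conditions do not improve with the smoothness of $f$, because the bounds must allow for one chain accepting while the other rejects. For a diagonal conjugate Gaussian posterior with $\theta=1$ and $s\le1$, Theorem 2.4 of \cite{ARV} gives the sufficient condition $a>\frac12+\frac1{2s}$. Later work on unbiased MCMC removes burn-in bias by coalescing couplings \cite{JOA,PP}. Heng et al.\ \cite{HJLT} also remove the bias from discretising the likelihood, with theory on a fixed compact state space.

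The case $g=0$ has been studied in information-based complexity, where bias is allowed. Classes of Fr\'echet-smooth integrands appear in \cite{WW}. For Lipschitz integrands and a cost linear in the dimension, Creutzig et al.\ \cite{CDMR} determine the optimal error up to logarithms, and the critical value $a=1$ for $s=\theta=1$ can be read off from their bounds. Charging for the number of active variables was proposed in \cite{KSWW}. Optimal rates in that model are known for weighted reproducing kernel Hilbert spaces \cite{DG,GHHR}, whose norms control interactions between variables separately for each set of variables. Our classes control only finitely many Fr\'echet derivatives in operator norm.

Several of our ingredients are borrowed. Antithetic differences are standard in multilevel Monte Carlo \cite{GS}. Random sparsification with rescaling is in the spirit of Maurey's empirical method \cite{Pis}. Sampling the terms of a Lindeberg telescoping sum was used by Alfonsi and Bally \cite{AB} for time discretisation. Series estimators of a reciprocal are studied in \cite{Lyne,MKJ,CCS}, and lower bounds through integrands which vanish at all cheap points are used in \cite{DMR,CDMR}. Our upper bound for $s\le2$ is a direct combination of these tools. To our knowledge the signed sparse construction for $s>2$, the matching test functions and the resulting characterisation are new.

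\subsection{Notation}

We work in a separable Hilbert space $\X$ with orthonormal basis $\{e_\ell\}_{\ell\ge1}$. The coefficients of $x$ are $x_\ell$, and $\Pi_j$ is the projection onto the span of $e_1,\dots,e_j$. The letter $\gamma$, with or without a subscript, denotes a standard normal variable, and $\delta_t$ is the unit mass at $t$. Derivatives are measured in the operator norm of multilinear forms. We write $A\lesssim B$ if $A\le CB$ with a constant $C$ that does not depend on the level $i$, the index $\ell$ or the point of evaluation, and $A\asymp B$ if also $B\lesssim A$.

\subsection{Organisation of the paper}

Section \ref{sec:main} gives the assumptions and the two main theorems. Section \ref{sec:constr} describes the estimator, and section \ref{sec:concl} discusses its limitations. The proofs are collected in section \ref{sec:proofs}.

\section{Unbiased estimation for Gaussian-based target measures}\label{sec:main}

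\subsection{Setup}

Let $\mu_0$ be the law of $X=\sum_{\ell\ge1}\sqrt{\lambda_\ell}\,\gamma_\ell e_\ell$, where the $\gamma_\ell$ are independent and $\lambda_\ell\lesssim\ell^{-2a}$ for some $a>\frac12$. Given $f,g:\X\to\R$, the quantity of interest is
\begin{equation}\label{eq:ratio}
\E_\mu[f]=\frac{\E_{\mu_0}[fe^{-g}]}{\E_{\mu_0}[e^{-g}]}.
\end{equation}

For $s>0$ write $s=k+\alpha$, with $k\ge0$ an integer and $\alpha\in(0,1]$. Let $\C^s$ be the set of $k$ times Fr\'echet differentiable $F:\X\to\R$ for which there is a constant $K$ such that, for all $x,y\in\X$ and $0\le r\le k$,
\begin{equation}\label{eq:class}
\|D^rF(x)\|\le Ke^{K\|x\|},\qquad
\|D^kF(x+y)-D^kF(x)\|\le Ke^{K(\|x\|+\|y\|)}\|y\|^\alpha .
\end{equation}
Let $\C^s_b$ be the Banach space of those $F$ for which \eqref{eq:class} holds without the exponential factors, normed by the smallest such $K$. Thus $\C^1$ contains all Lipschitz functions, and continuous polynomials belong to every $\C^s$.

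\begin{assumption}\label{ass:smooth}
The functions $f$ and $e^{-g}$ belong to $\C^s$.
\end{assumption}

By the chain rule, $e^{-g}\in\C^s$ whenever $g\in\C^s$ and $g(x)\ge-K(1+\|x\|)$. For $s\le1$ this covers every Lipschitz $g$.

For a point $x$ with finitely many non-zero coefficients, let $n(x)$ be their number and $m(x)$ their largest index, with $n(0)=m(0)=1$.

\begin{assumption}\label{ass:cost}
The functions $f$ and $g$ are accessible only through their values at points with finitely many non-zero coefficients. An evaluation at $x$ takes time
\[
\cost(x)=n(x)^{\theta_1}m(x)^{\theta_2},\qquad\theta_1,\theta_2\ge0,\quad\theta:=\theta_1+\theta_2\ge1.
\]
An arithmetic operation, a comparison, a rounding, an elementary function, a uniform or normal draw and the retrieval of one $\lambda_\ell$ each take unit time.
\end{assumption}

A generic point of $\Pi_j\X$ costs $j^\theta$, as in Assumption 5.2 of \cite{ARV}. The most expensive model consistent with that assumption is $(\theta_1,\theta_2)=(0,\theta)$. The other extreme, $(\theta,0)$, describes code which skips zero coefficients. For instance, a sum $\sum_\ell b_\ell x_\ell$ takes of the order of $n(x)$ operations, and a double sum $\sum_{\ell,u}b_{\ell u}x_\ell x_u$ takes of the order of $n(x)^2$.

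By an \emph{algorithm} we mean any procedure which, given a random seed, chooses evaluation points one after another, decides when to stop, and returns a real number. Each of these decisions may depend on the seed and on all the values seen so far. The output and the computing time are assumed to be measurable functions of the seed.

\subsection{Main results}

Set
\begin{equation}\label{eq:Gamma}
q=\min\{\max\{s,2\},4\},\qquad\Gamma=\frac{\theta_1}{a-1/q}+\frac{\theta_2}{a-1/2}.
\end{equation}

\begin{thm}\label{thm:upper}
Let $s>0$, let Assumption \ref{ass:cost} hold, and suppose that
\begin{equation}\label{eq:cond}
\Gamma<2s\qquad\text{and}\qquad\theta_2<4a-2.
\end{equation}
Then for all $f,g$ satisfying Assumption \ref{ass:smooth}, the output of Algorithm \ref{alg:main} is an unbiased estimator of $\E_\mu[f]$, and its variance and expected computing time are finite. The algorithm needs no knowledge of the constants in \eqref{eq:class}.
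\end{thm}

Condition \eqref{eq:cond} cannot be weakened, even to allow equality.

\begin{thm}\label{thm:lower}
Let $s>0$, let Assumption \ref{ass:cost} hold, and let $\lambda_\ell\asymp\ell^{-2a}$ and $g=0$. Suppose that \eqref{eq:cond} fails. Then for every algorithm there is an $f$ in the unit ball of $\C^s_b$ for which the output is not unbiased for $\E_\mu[f]$, or has infinite variance, or takes infinite expected time.
\end{thm}

For the two extreme cost models, \eqref{eq:cond} reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ccc}
 & $0<s\le2$ & $2\le s\le4$ & $s\ge4$\\\hline
$\cost(x)=m(x)^\theta$ & $a>\frac12+\frac\theta{2s}$ & $a>\frac12+\frac\theta4$ & $a>\frac12+\frac\theta4$\\
$\cost(x)=n(x)^\theta$ & $a>\frac12+\frac\theta{2s}$ & $a>\frac{\theta+2}{2s}$ & $a>\frac14+\frac\theta{2s}$
\end{tabular}
\end{center}
In the second row, every $a>\frac12$ is admissible exactly when $s\ge\max\{\theta+2,2\theta\}$.

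\begin{rem}
The first row already contains the existence statements (A) and (B) of subsection \ref{sec:overview}, without the condition on the acceptance probability. Indeed, the functions in (A) lie in $\C^s_b\subset\C^{1/2}$ and those in (B) lie in $\C^{1/4}$, and these two exponents give $a>\theta+\frac12$ and $a>2\theta+\frac12$. By Theorem \ref{thm:lower}, the conditions of \cite{ARV} are optimal for the roughest functions that they cover. Theorem \ref{thm:upper} improves them for every larger exponent. In particular, Lipschitz $f$ and $g$ need only $a>\frac{\theta+1}2$, whether or not $f$ is bounded.
\end{rem}

\begin{rem}
Wiener measure on $L^2(0,1)$ has $a=1$. For $\theta=1$, the two theorems show that unbiased estimation with finite variance and finite expected time is possible over the class $\C^s$ if and only if $s>1$.
\end{rem}

\section{Unbiased estimation using sparse signed approximations}\label{sec:constr}

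Throughout this section we assume \eqref{eq:cond}. We first estimate $\E_{\mu_0}[F]$ for $F\in\C^s$, and return to the ratio \eqref{eq:ratio} in subsection \ref{sec:ratio}.

\subsection{Approximation levels and antithetic differences}

For $i\ge0$ let
\begin{equation}\label{eq:scales}
j_i=2^i,\qquad h_i=j_i^{1/q-a},\qquad m_i=\big\lceil h_i^{-1/(a-1/2)}\big\rceil .
\end{equation}
Level $i$ will use points with about $j_i$ non-zero coefficients and largest index about $m_i$, and will have accuracy about $h_i^s$. Since $q\ge2$ and $a>\frac12$,
\begin{equation}\label{eq:scalefacts}
h_i\le1,\qquad m_i\ge j_i,\qquad m_i^{1-2a}\asymp h_i^2,\qquad j_i\le j_i^{\theta_1}m_i^{\theta_2}\asymp h_i^{-\Gamma}.
\end{equation}

If $s\le2$, then $m_i=j_i$ and truncation suffices. In this case we set $\Delta_0=F(\Pi_1X)$ and, for $i\ge1$,
\begin{equation}\label{eq:anti}
\Delta_i=\tfrac12F(\xi+\zeta)+\tfrac12F(\xi-\zeta)-F(\xi),\qquad
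\xi=\Pi_{j_{i-1}}X,\quad\zeta=\Pi_{j_i}X-\xi .
\end{equation}
In the next two subsections $s>2$, so that $k\ge2$ and $q=\min\{s,4\}$.

\subsection{Approximations of the reference measure}

Put $b=2a-1$ and $\beta=b+\theta_2/2$. The second inequality in \eqref{eq:cond} gives
\begin{equation}\label{eq:beta}
\theta_2<\beta<2b.
\end{equation}
Fix a level $i$ and write $j,h,m$ for $j_i,h_i,m_i$. Define three sequences by
\begin{equation}\label{eq:probs}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & \ell\le j & j<\ell\le m & \ell>m\\\hline
p_\ell & 1 & \frac14(j/\ell)^{2a} & 0\\
v_\ell & \lambda_\ell & \lambda_\ell/p_\ell & 0\\
\pi_\ell & 0 & \frac1{4\ell}(j/\ell)^{b} & \frac1{4\ell}(m/\ell)^{\beta}
\end{array}
\end{equation}
We replace the law $\G(0,\lambda_\ell)$ of the $\ell$-th coefficient by the signed measure
\begin{equation}\label{eq:nu}
\nu_\ell=p_\ell\,\G(0,v_\ell)+(1-p_\ell-\pi_\ell)\,\delta_0+\sum_{r=0}^kc_{\ell,r}\,\delta_{rh},
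\end{equation}
where the $c_{\ell,r}$ solve the Vandermonde system
\begin{equation}\label{eq:vander}
\sum_{r=0}^kc_{\ell,r}=\pi_\ell,\qquad
\sum_{r=0}^kc_{\ell,r}\,r^u=h^{-u}\big(\lambda_\ell^{u/2}-p_\ell v_\ell^{u/2}\big)\E\gamma^u,\quad1\le u\le k.
\end{equation}
By construction, $\nu_\ell$ and $\G(0,\lambda_\ell)$ have the same moments of orders $0,\dots,k$, and the two measures coincide for $\ell\le j$.

The choice of $h$ can be explained as follows. For $j<\ell\le m$, the first term of \eqref{eq:nu} has the correct second moment, but its fourth moment is too large. Summed over $\ell$, the excess is at most of order $j^{1-4a}$. Atoms at distance of order $h$ can cancel it with total variation of order $j^{1-4a}/h^4$, and this stays bounded because $q\le4$. For $\ell>m$ the atoms carry the whole second moment, which takes total variation of order $m^{1-2a}/h^2\asymp1$.

To sample from the product of the $\nu_\ell$, we take independent pairs
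\begin{equation}\label{eq:pairs}
(Y_\ell,w_\ell)=
\begin{cases}
(\sqrt{v_\ell}\,\gamma_\ell,\;1)&\text{with probability }p_\ell,\\
(rh,\;(k+1)c_{\ell,r}/\pi_\ell)&\text{with probability }\pi_\ell/(k+1),\quad r=0,\dots,k,\\
(0,\;1)&\text{otherwise,}
\end{cases}
\end{equation}
so that $\E[w_\ell\varphi(Y_\ell)]=\int\varphi\,d\nu_\ell$. Let $S$ be the set of indices for which one of the first two cases occurs. It is almost surely finite, since $\sum_\ell(p_\ell+\pi_\ell)\lesssim j$, and only the pairs with $\ell\in S$ need to be generated. We set
\[
Y=\sum_\ell Y_\ell e_\ell,\qquad I_i(F)=\E\Big[F(Y)\prod_\ell w_\ell\Big].
\]
When two levels appear together, we mark the level by a superscript.

\subsection{Comparison of consecutive levels in one coordinate}

We estimate $I_i(F)-I_{i-1}(F)$ by passing from one product measure to the other coordinate by coordinate, as in Lindeberg's proof of the central limit theorem, and sampling one of the steps.

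For $x\in\X$ let $P_{\ell,x}$ be the polynomial of degree at most $k$ which agrees with $t\mapsto F(x+te_\ell)$ at $t=0,\ell^{-a},\dots,k\ell^{-a}$. Define
\begin{align*}
R_\ell(x,t)&=F(x+te_\ell)-P_{\ell,x}(t),\\
A^i_\ell(x,\gamma)&=p^i_\ell\,R_\ell\big(x,(v^i_\ell)^{1/2}\gamma\big)+\sum_{r=0}^kc^i_{\ell,r}\,R_\ell(x,rh_i).
\end{align*}
Because the moments agree, subtracting the polynomial does not change integrals against $\nu^i_\ell-\nu^{i-1}_\ell$. Its purpose is to make the sampled term small in mean square as well as in mean.

\begin{algorithm}[H]
\caption{Differences $\Delta_i$ for $s>2$}\label{alg:diff}
For $i=0$, draw the pairs \eqref{eq:pairs} at level $0$ and return $\Delta_0=F(Y^0)\prod_\ell w^0_\ell$. For $i\ge1$:
\begin{enumerate}
\item draw, independently, the pairs \eqref{eq:pairs} at level $i$, those at level $i-1$, and $\gamma\sim\G(0,1)$;
\item independently draw $T$ from the density proportional to $t^{-1}(1\wedge m_i/t)^\beta$ on $(j_{i-1},\infty)$, set $L=\lceil T\rceil$, and write $Q_\ell=\rp(L=\ell)$;
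\item with the notation
\[
B_\ell=\sum_{u<\ell}Y^i_ue_u+\sum_{u>\ell}Y^{i-1}_ue_u,\qquad
W_\ell=\prod_{u<\ell}w^i_u\prod_{u>\ell}w^{i-1}_u,
\]
return $\displaystyle\Delta_i=\frac{W_L}{Q_L}\big(A^i_L(B_L,\gamma)-A^{i-1}_L(B_L,\gamma)\big)$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:levels}
Let $F\in\C^s$. Define $\Delta_i$ by \eqref{eq:anti} if $s\le2$ and by Algorithm \ref{alg:diff} if $s>2$. Then $\Delta_i$ can be generated in expected time $t_i\lesssim h_i^{-\Gamma}$, and
\[
\E\Delta_i^2\lesssim(i+1)^2h_i^{2s},\qquad\sum_{i\ge0}\E\Delta_i=\E_{\mu_0}[F].
\]
\end{prop}

We denote by $Z(F)$ the single-term estimator of subsection \ref{sec:overview} built from these $\Delta_i$ and from the geometric distribution $\rp(N=i)\propto h_i^{s+\Gamma/2}$.

\subsection{Removing the normalising constant}\label{sec:ratio}

It remains to estimate $1/\E_{\mu_0}[e^{-g}]$. We use a variant of the geometric series estimator \cite{Lyne,MKJ}. The decreasing step sizes $n^{-1/2}$ make a priori bounds unnecessary, and the inputs may be negative.

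\begin{prop}\label{prop:recip}
Let $Z_1,Z_2,\dots$ be independent and identically distributed, with mean $z>0$ and finite variance. Let $M$ be an independent positive integer with $\rp(M=n)=\omega_n:=n^{-2}-(n+1)^{-2}$. Then $\E M<\infty$, and
\begin{equation}\label{eq:recip}
Z^{\rm inv}=\frac{1}{\omega_M\sqrt M}\prod_{u=1}^{M-1}\Big(1-\frac{Z_u}{\sqrt u}\Big)
\end{equation}
has mean $1/z$ and finite variance.
\end{prop}

\begin{algorithm}[H]
\caption{Unbiased estimator of $\E_\mu[f]$}\label{alg:main}
\begin{enumerate}
\item Draw $M$ and independent copies $Z_1,\dots,Z_{M-1}$ of $Z(e^{-g})$, and form $Z^{\rm inv}$ by \eqref{eq:recip}.
\item Independently draw $Z(fe^{-g})$, and return $Z(fe^{-g})\,Z^{\rm inv}$.
\end{enumerate}
\end{algorithm}

\section{Conclusion and future directions}\label{sec:concl}

Theorems \ref{thm:upper} and \ref{thm:lower} settle how much prior regularity unbiased estimation needs on H\"older classes, for polynomially decaying eigenvalues and the costs of Assumption \ref{ass:cost}. Smoothness beyond two derivatives is of no use if the cost depends only on the highest index. If the cost depends only on the number of non-zero coefficients, finitely many derivatives remove the restriction on $a$ altogether.

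The variance of our estimator, although finite, can be very large when $\mu$ is far from $\mu_0$, because the evaluation points are drawn without regard to $g$. For informative data it would be natural to run a coupled Markov chain on the leading coefficients and to use Algorithm \ref{alg:diff} only for the rest. We have not analysed such a combination. Like section 5 of \cite{ARV}, we also assume that $g$ can be evaluated exactly at finitely supported points. When $g$ involves a differential equation, the discretisation of that equation would require a further hierarchy of levels.

\section{Proofs}\label{sec:proofs}

We use three elementary facts. First, Taylor's formula and \eqref{eq:class} give
\begin{equation}\label{eq:taylor}
\Big|F(x+y)-\sum_{r=0}^k\frac1{r!}D^rF(x)[y,\dots,y]\Big|\le Ke^{K(\|x\|+\|y\|)}\|y\|^s .
\end{equation}
Second, $\C^s$ is closed under products. Likewise, bounded subsets of $\C_b^s$ remain bounded under products and under $F\mapsto\psi\circ F$, for a fixed smooth $\psi:\R\to\R$. These statements follow from the Leibniz and chain rules together with $1\wedge t\le t^\alpha$. Third, $\E e^{K\|X\|}<\infty$ for every $K$, by Fernique's theorem.

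\subsection{Proofs of the results in section \ref{sec:constr}}

We begin with three lemmas for the case $s>2$. At a given level, define
\[
\epsilon_\ell=0\quad(\ell\le j),\qquad
\epsilon_\ell=\ell^{-1}(j/\ell)^b\quad(j<\ell\le m),\qquad
\epsilon_\ell=\ell^{-1}(m/\ell)^b\quad(\ell>m).
\]
From \eqref{eq:beta}, \eqref{eq:probs} and comparison with integrals,
\begin{equation}\label{eq:sums}
\pi_\ell\le\epsilon_\ell\le1,\qquad
\sum_\ell\epsilon_\ell\le\frac2b,\qquad
\sum_{\ell>j}\frac{\epsilon_\ell^2}{\pi_\ell}\le\frac4b+\frac4{2b-\beta},\qquad
v_\ell\lesssim(\ell\wedge j)^{-2a}.
\end{equation}

\begin{lem}\label{lem:coef}
We have $\sum_{r=0}^k|c_{\ell,r}|\lesssim\epsilon_\ell$.
\end{lem}

\begin{proof}
The matrix of the system \eqref{eq:vander} is invertible and depends only on $k$, so it is enough to bound each right-hand side by a multiple of $\epsilon_\ell$. All of them vanish if $\ell\le j$. For $\ell>j$, the first is $\pi_\ell\le\epsilon_\ell$, and those with $u$ odd vanish.

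Let $j<\ell\le m$. The right-hand side with $u=2$ vanishes, since $p_\ell v_\ell=\lambda_\ell$. For $u\ge4$ we have $\lambda_\ell^{u/2}=p_\ell^{u/2}v_\ell^{u/2}\le p_\ell v_\ell^{u/2}$ and, because $u\ge q$,
\[
h^{-u}p_\ell v_\ell^{u/2}\lesssim p_\ell\,(j^{-a}/h)^u=p_\ell\,j^{-u/q}\le p_\ell/j=\epsilon_\ell/4 .
\]

Let $\ell>m$. Then $p_\ell=0$, and \eqref{eq:scalefacts} gives $\lambda_\ell/h^2\lesssim\ell^{-2a}m^{2a-1}=\epsilon_\ell\le1$. Hence $(\lambda_\ell/h^2)^{u/2}\lesssim\epsilon_\ell$ for $2\le u\le k$.
\end{proof}

\begin{lem}\label{lem:weights}
Let $\overline W=\prod_\ell(1\vee|w_\ell|)$. For every $K$, the expectation $\E[\overline W^2e^{K\|Y\|}]$ is bounded uniformly in the level. Moreover, $I_i(F)\to\E_{\mu_0}[F]$ as $i\to\infty$ for every $F\in\C^s$.
\end{lem}

\begin{proof}
By \eqref{eq:sums} there is an $\eta>0$ with $\eta v_\ell\le\frac14$ for all levels and all $\ell$. Then
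\[
\E e^{\eta v_\ell\gamma^2}=(1-2\eta v_\ell)^{-1/2}\le1+2\eta v_\ell .
\]
In the second case of \eqref{eq:pairs} we have $|Y_\ell|\le k$ and, by Lemma \ref{lem:coef}, $1\vee|w_\ell|\lesssim\epsilon_\ell/\pi_\ell$. Since $p_\ell v_\ell\le\lambda_\ell$, it follows that
\[
\E\big[(1\vee w_\ell^2)\,e^{\eta Y_\ell^2}\big]\le1+2\eta\lambda_\ell+C\epsilon_\ell^2/\pi_\ell,
\]
where the last term is absent for $\ell\le j$. Multiplying over $\ell$ and using \eqref{eq:sums}, we get $\E[\overline W^2e^{\eta\|Y\|^2}]\lesssim1$. The first claim follows from $K\|Y\|\le\eta\|Y\|^2+K^2/(4\eta)$.

Each $w_\ell$ has mean one, so $\E\prod_\ell w_\ell=1$ by dominated convergence. This product is independent of $\Pi_jY$, which has the law of $\Pi_jX$. Using the bound on $DF$ in \eqref{eq:class} and then the Cauchy--Schwarz inequality,
\begin{align*}
|I_i(F)-\E F(\Pi_jX)|
&=\Big|\E\Big[\big(F(Y)-F(\Pi_jY)\big)\prod_\ell w_\ell\Big]\Big|
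\le K\,\E\big[\overline We^{K\|Y\|}\,\|Y-\Pi_jY\|\big]\\
&\lesssim\Big(\sum_{\ell>j}(\lambda_\ell+k^2h^2\pi_\ell)\Big)^{1/2}.
\end{align*}
This tends to zero by \eqref{eq:sums}. Finally, $\E F(\Pi_jX)\to\E_{\mu_0}[F]$ by dominated convergence.
\end{proof}

\begin{lem}\label{lem:interp}
If $F$ satisfies \eqref{eq:class}, then $|R_\ell(x,t)|\lesssim e^{K(\|x\|+|t|)}(|t|+\ell^{-a})^s$.
\end{lem}

\begin{proof}
Let $\varphi(t)$ be $F(x+te_\ell)$ minus its Taylor polynomial of degree $k$ at $t=0$. Interpolation reproduces polynomials of degree at most $k$, so
\[
R_\ell(x,t)=\varphi(t)-\sum_{r=0}^k\varphi(r\ell^{-a})\prod_{u\in\{0,\dots,k\}\setminus\{r\}}\frac{t\ell^a-u}{r-u}.
\]
By \eqref{eq:taylor}, $|\varphi(t)|\le Ke^{K(\|x\|+|t|)}|t|^s$, and the sum is at most a multiple of $e^{K\|x\|}\ell^{-as}(1+|t|\ell^a)^k$. The claim follows because $k\le s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:levels}]
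Suppose first that $s\le2$, so that $k\le1$ and $q=2$. The points $\xi+\zeta$ and $\xi-\zeta$ both have the law of $\Pi_{j_i}X$. Hence $\sum_{i\le n}\E\Delta_i=\E F(\Pi_{j_n}X)\to\E_{\mu_0}[F]$. The Taylor polynomial of $F$ at $\xi$ cancels in \eqref{eq:anti}, so $|\Delta_i|\le Ke^{2K\|X\|}\|\zeta\|^s$ by \eqref{eq:taylor}. The Cauchy--Schwarz, Jensen and Minkowski inequalities give
\[
\E\Delta_i^2\lesssim\big(\E\|\zeta\|^{8}\big)^{s/4}\lesssim\Big(\sum_{\ell>j_{i-1}}\lambda_\ell\Big)^s\lesssim h_i^{2s}.
\]
The time is $t_i\lesssim j_i^\theta=h_i^{-\Gamma}$.

Now let $s>2$. Lemma \ref{lem:weights} shows that $\Delta_0$ has finite second moment, and its mean is $I_0(F)$. Its expected time is finite by the argument of Steps 3 and 4 below. Fix $i\ge1$, and let $\iota$ denote either $i-1$ or $i$.

\medskip\noindent\emph{Step 1: second moment.}
Put $\rho_\ell=\ell^{-1}(1\wedge m_i/\ell)^b$. For $\ell>j_{i-1}$ we have
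\begin{equation}\label{eq:dom}
\epsilon^\iota_\ell\le\rho_\ell,\qquad
p^\iota_\ell\le j_i\rho_\ell,\qquad
(v^\iota_\ell)^{1/2}+\ell^{-a}\lesssim j_i^{-a}\le h_i,\qquad
h_\iota\lesssim h_i .
\end{equation}
To check the first two bounds, note that for $\ell\le m_\iota$ we have $\rho_\ell=1/\ell$, while $\epsilon^\iota_\ell\le1/\ell$ and $p_\ell^\iota\le j_\iota/\ell$. For $\ell>m_\iota$ we have $p^\iota_\ell=0$ and $m_\iota/\ell\le1\wedge m_i/\ell$. The other two bounds follow from \eqref{eq:scales} and \eqref{eq:sums}.

Combining \eqref{eq:dom} with Lemmas \ref{lem:coef} and \ref{lem:interp}, we obtain
\[
|A^\iota_\ell(x,\gamma)|\lesssim e^{K\|x\|+C|\gamma|}\,\rho_\ell\,\big(j_i^{1-as}+h_i^s\big)\lesssim e^{K\|x\|+C|\gamma|}\,\rho_\ell\,h_i^s .
\]
The last step uses $h_i^s=j_i^{s/q-as}$ and $s\ge q$. For every $\ell$,
\[
|W_\ell|\,e^{K\|B_\ell\|}\le V:=\overline W^{\,i}e^{K\|Y^i\|}\cdot\overline W^{\,i-1}e^{K\|Y^{i-1}\|},
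\]
and $\E V^2\lesssim1$ by Lemma \ref{lem:weights} and the independence of the two levels.

The density of $T$ is decreasing, and its normalising constant is $\log(m_i/j_{i-1})+1/\beta\lesssim i$. Therefore $Q_\ell\gtrsim(i\ell)^{-1}(1\wedge m_i/\ell)^\beta$ for $\ell>j_{i-1}$. Since $2b>\beta$ and $\log m_i\lesssim i$,
\[
\E\Delta_i^2\lesssim h_i^{2s}\sum_{\ell>j_{i-1}}\frac{\rho_\ell^2}{Q_\ell}
\lesssim i\,h_i^{2s}\sum_{\ell\ge1}\frac1\ell\Big(1\wedge\frac{m_i}\ell\Big)^{2b-\beta}
\lesssim i^2h_i^{2s}.
\]

\medskip\noindent\emph{Step 2: mean.}
For $\ell\ge0$ let
\[
H_\ell=\E\Big[F\big(\Pi_\ell Y^i+Y^{i-1}-\Pi_\ell Y^{i-1}\big)\prod_{u\le\ell}w^i_u\prod_{u>\ell}w^{i-1}_u\Big].
\]
Then $H_0=I_{i-1}(F)$. The integrand is bounded in absolute value by $KV$, and it equals $F(Y^i)\prod_uw_u^i$ once $\ell\ge\max(S^i\cup S^{i-1})$. Thus $H_\ell\to I_i(F)$ as $\ell\to\infty$.

The pair $(B_\ell,W_\ell)$ is independent of the $\ell$-th pairs \eqref{eq:pairs} at both levels, so
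\[
H_\ell-H_{\ell-1}=\E\Big[W_\ell\int F(B_\ell+te_\ell)\,(\nu^i_\ell-\nu^{i-1}_\ell)(dt)\Big].
\]
This is zero for $\ell\le j_{i-1}$, where the two measures coincide. For $\ell>j_{i-1}$, the measure $\nu^i_\ell-\nu^{i-1}_\ell$ annihilates polynomials of degree at most $k$, so we may replace $F(B_\ell+te_\ell)$ by $R_\ell(B_\ell,t)$. Since $R_\ell(x,0)=0$, formula \eqref{eq:nu} gives $\int R_\ell(x,t)\,\nu_\ell^\iota(dt)=\E A^\iota_\ell(x,\gamma)$. Hence
\[
H_\ell-H_{\ell-1}=\E\big[W_\ell\big(A^i_\ell(B_\ell,\gamma)-A^{i-1}_\ell(B_\ell,\gamma)\big)\big]=\E\big[\Delta_i\ind_{\{L=\ell\}}\big].
\]
The variable $\Delta_i$ is integrable by Step 1, so summing over $\ell$ yields $\E\Delta_i=I_i(F)-I_{i-1}(F)$. By Lemma \ref{lem:weights}, $\sum_{i\ge0}\E\Delta_i=\E_{\mu_0}[F]$.

\medskip\noindent\emph{Step 3: time spent on evaluations.}
Algorithm \ref{alg:diff} evaluates $F$ at no more than $3k+5$ points, all supported in $U=S^i\cup S^{i-1}\cup\{L\}$. The size $|S^\iota|$ is a sum of independent Bernoulli variables and has mean $\lesssim j_i$. Thus
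\[
\E e^{|S^\iota|/j_i}\le\exp\big(2\,\E|S^\iota|/j_i\big)\lesssim1,
\]
and each moment of $|U|/j_i$ is bounded uniformly in $i$. For $t\ge1$,
\[
\rp(\max U>tm_i)\le\rp(L>tm_i)+\sum_{\ell>tm_i}(\pi^i_\ell+\pi_\ell^{i-1})\lesssim t^{-\beta}.
\]
So each moment of $\max U/m_i$ of order less than $\beta$ is bounded uniformly in $i$. Since $\theta_2<\beta$, H\"older's inequality and \eqref{eq:scalefacts} give
\[
\E\big[|U|^{\theta_1}(\max U)^{\theta_2}\big]\lesssim j_i^{\theta_1}m_i^{\theta_2}\lesssim h_i^{-\Gamma}.
\]

\medskip\noindent\emph{Step 4: time spent on sampling.}
We show that, at a given level, $S$ can be listed in increasing order in expected time $\lesssim j$. The indices $1,\dots,j$ always belong to $S$. For the others, superpose three independent Poisson processes with intensities
\[
\tfrac12(j/t)^{2a}\ \text{ on }(j,m],\qquad
\tfrac1{2t}(j/t)^b\ \text{ on }(j,m],\qquad
\tfrac1{2t}(m/t)^\beta\ \text{ on }(m,\infty).
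\]
Each process is generated in increasing order by inverting its integrated intensity, which is explicit. The expected total number of points is $\lesssim j$.

For $\ell>j$, the total intensity $\Lambda_\ell$ of $(\ell-1,\ell]$ is explicit and is at least $2(p_\ell+\pi_\ell)$. As $p_\ell+\pi_\ell\le\frac12$, we have $1-e^{-\Lambda_\ell}\ge p_\ell+\pi_\ell$. If $(\ell-1,\ell]$ contains a point, we put $\ell$ into $S$ with probability $(p_\ell+\pi_\ell)/(1-e^{-\Lambda_\ell})$. The events $\{\ell\in S\}$ are then independent and have the correct probabilities.

Given $\ell\in S$, the pair $(Y_\ell,w_\ell)$ takes a bounded number of operations. The same is true of $L$, $Q_L$ and the coefficients $c^\iota_{L,r}$. The expected overhead is therefore $\lesssim j_i\lesssim h_i^{-\Gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:recip}]
We have $\E M=\sum_nn^{-2}<\infty$. Let $G_n=\prod_{u\le n}(1-Z_u/\sqrt u)$, with $G_0=1$, and let $z_2=\E Z_1^2$. By independence, for $n\ge1$,
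\[
\E G_n^2=\prod_{u\le n}\Big(1-\frac{2z}{\sqrt u}+\frac{z_2}u\Big)\le\exp\big(-2z\sqrt n+z_2(1+\log n)\big).
\]
This decays faster than any power of $n$, while $\omega_n\asymp n^{-3}$. Hence
\[
\E(Z^{\rm inv})^2=\sum_{n\ge1}\frac{\E G_{n-1}^2}{n\,\omega_n}<\infty.
\]
Moreover $\E G_{n-1}-\E G_n=z\,n^{-1/2}\,\E G_{n-1}$ and $\E G_n\to0$, so
\[
\E Z^{\rm inv}=\sum_{n\ge1}n^{-1/2}\,\E G_{n-1}=\frac1z\sum_{n\ge1}(\E G_{n-1}-\E G_n)=\frac1z.\qedhere
\]
\end{proof}

\subsection{Proofs of the results in section \ref{sec:main}}

The lower bound rests on smooth functions which vanish at every cheap point and yet have a comparatively large integral.

\begin{lem}\label{lem:bumps}
Suppose that $\lambda_\ell\asymp\ell^{-2a}$ and that \eqref{eq:cond} fails. Then there are functions $\phi_i$ in the unit ball of $\C_b^s$ and numbers $\kappa_i\to\infty$ such that $\phi_i(x)=0$ whenever $\cost(x)\le\kappa_i$, and
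\begin{equation}\label{eq:bump}
\liminf_{i\to\infty}\ \sqrt{\kappa_i}\ \E_{\mu_0}[\phi_i]>0 .
\end{equation}
\end{lem}

\begin{proof}
It suffices to find a sequence which is bounded in $\C^s_b$, since we can then divide by a constant.

\medskip\noindent\emph{Case 1: $\theta_2\ge4a-2$.}
Take $\phi_i(x)=1-\exp(-\|x-\Pi_ix\|^2)$ and $\kappa_i=i^{\theta_2}$. The derivatives of each order are bounded uniformly in $x$ and $i$. If $\cost(x)\le\kappa_i$, then $m(x)\le i$ and so $\phi_i(x)=0$. Finally,
\[
\E_{\mu_0}[\phi_i]=1-\prod_{\ell>i}(1+2\lambda_\ell)^{-1/2}\asymp i^{1-2a},
\]
which gives \eqref{eq:bump}.

\medskip\noindent\emph{Case 2: $\Gamma\ge2s$.}
Write $j,h,m$ for the quantities \eqref{eq:scales}, and put $\sigma=j^{-1/q}=j^{-a}/h$. With all sums taken over $j<\ell\le2j$, define
\[
u_0(y)=\|y-\Pi_my\|^2,\qquad
u_1(y)=\frac1j\sum\sin^2\frac{y_\ell}\sigma,\qquad
u_2(y)=\frac1{\sqrt j}\sum y_\ell^2,\qquad
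u_3(y)=\sum y_\ell^4 .
\]
Fix a smooth $\psi:\R\to[0,1]$ which equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a constant $\eta\in(0,1)$ to be chosen, set $\phi_i(x)=h^s\,\Psi(x/h)$, where
\[
\Psi=
\begin{cases}
\psi(u_0/\eta)\,\psi(u_1/\eta)&\text{if }s\le4,\\
\psi(u_0/\eta)\,\psi(u_2/\eta)\,\big(1-\psi(\eta u_3)\big)&\text{if }s>4.
\end{cases}
\]

\emph{The integral.} Let $y=X/h$. Its coordinates with $j<\ell\le2j$ are independent centred normals with variances $\asymp\sigma^2$. Hence $u_1(y)$ has mean $\asymp1$ and variance at most $1/j$. If $s>4$, then $\sigma^4=1/j$, so $u_2(y)$ and $u_3(y)$ have means $\asymp1$ and variances $\lesssim1/j$. By \eqref{eq:scalefacts}, $u_0(y)$ has mean $h^{-2}\sum_{\ell>m}\lambda_\ell\asymp1$ and variance $2h^{-4}\sum_{\ell>m}\lambda_\ell^2\asymp1/m$. By Chebyshev's inequality we can therefore fix $\eta$ so small that $\rp(\Psi(X/h)=1)\to1$. Since $\Psi\ge0$, this gives $\E_{\mu_0}[\phi_i]\ge h^s/2$ for large $i$.

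\emph{The zero set.} Let $x$ be finitely supported with $\phi_i(x)\ne0$, and put $y=x/h$. Then $u_0(y)>0$, so $m(x)>m$. If $s\le4$, then $\eta<u_1(y)\le n(x)/j$. If $s>4$, then the Cauchy--Schwarz inequality gives
\[
j\eta^2<j\,u_2(y)^2\le n(x)\,u_3(y)\le2n(x)/\eta .
\]
In both cases $n(x)>\eta^3j/2$. Hence $\cost(x)>\kappa_i:=(\eta^3j/2)^{\theta_1}m^{\theta_2}\asymp h^{-\Gamma}$. It follows that $\kappa_i\to\infty$ and that $\sqrt{\kappa_i}\,\E_{\mu_0}[\phi_i]\gtrsim h^{s-\Gamma/2}\ge1$ for large $i$.

\emph{The norm.} As $h\le1$, the $\C_b^s$ norm of $\phi_i$ is at most that of $\Psi$. It is therefore enough to bound each factor of $\Psi$ in $\C_b^s$, uniformly in $i$.

The functions $u_0$ and $u_2$ are quadratic forms with $\|Du\|\le2\sqrt u$ and $\|D^2u\|\le2$. H\"older's inequality and $\|\cdot\|_{\ell^4}\le\|\cdot\|_{\ell^2}$ give $\|D^ru_3\|\le24\,u_3^{1-r/4}$ for $1\le r\le4$, and the higher derivatives of $u_3$ vanish. So for each $u\in\{u_0,u_2,u_3\}$, all derivatives of $u$ are bounded on $\{u\le2/\eta\}$, uniformly in $i$. Outside that set the corresponding factor of $\Psi$ is constant. These factors thus have uniformly bounded derivatives of each order.

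It remains to bound $u_1$ in $\C^s_b$ when $s\le4$. For $r\ge2$, a diagonal $r$-linear form on $\ell^2$ has norm at most its largest coefficient in absolute value. Hence
\[
0\le u_1\le1,\qquad\|Du_1\|\le j^{1/q-1/2}\le1,\qquad\|D^ru_1\|\le2^{r}j^{r/q-1}\quad(r\ge2).
\]
If $s\le2$, then $q=2$ and the first two derivatives are bounded, which suffices. If $2<s\le4$, then $q=s$ and $2\le k<s$. The derivatives up to order $k$ are bounded, and the bounds for $r=k$ and $r=k+1$ give
\[
\|D^ku_1(y+y')-D^ku_1(y)\|\lesssim j^{k/s-1}\big(1\wedge j^{1/s}\|y'\|\big)\le j^{(k+\alpha)/s-1}\|y'\|^\alpha=\|y'\|^\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $F\in\C^s$. By \eqref{eq:single} and Proposition \ref{prop:levels}, the second moment and the expected computing time of $Z(F)$ are both at most a multiple of
\[
\sum_{i\ge0}(i+1)^2h_i^{s-\Gamma/2}.
\]
This sum is finite, because $h_i$ decays geometrically and $\Gamma<2s$. Consequently $\E Z(F)=\E_{\mu_0}[F]$.

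We apply this to $F=e^{-g}$ and to $F=fe^{-g}$, both of which belong to $\C^s$. By Proposition \ref{prop:recip}, $Z^{\rm inv}$ has mean $1/\E_{\mu_0}[e^{-g}]$ and finite variance. Its expected time is finite, since $M$ has finite mean and is independent of the copies of $Z(e^{-g})$. The two factors returned by Algorithm \ref{alg:main} are independent. Their product therefore has finite variance, and its mean is \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix an algorithm. Let $\widehat Z(f)$ be its output and $\tau(f)$ the total cost of its evaluations, with the same seed used for every $f$. Induction over the successive evaluations gives the following property:
\begin{equation}\label{eq:local}
\text{if $f=\tilde f$ on $\{x:\cost(x)\le t\}$, then $\widehat Z(f)=\widehat Z(\tilde f)$ on the event $\{\tau(f)\le t\}$.}
\end{equation}
Suppose, for a contradiction, that for every $f$ in the unit ball of $\C_b^s$ we have $\E\widehat Z(f)=\E_{\mu_0}[f]$, $\E\widehat Z(f)^2<\infty$ and $\E\tau(f)<\infty$. Let $\phi_i$ and $\kappa_i$ be as in Lemma \ref{lem:bumps}. Starting from $f_0=0$ and $T_0=0$, we construct functions $f_n$ of norm at most $1-2^{-n}$ and numbers $T_n$.

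Given $f_{n-1}$ and $T_{n-1}$, put $f_{n,i}=f_{n-1}+2^{-n}\phi_i$. Unbiasedness, \eqref{eq:local} and the Cauchy--Schwarz inequality give
\begin{align*}
2^{-n}\,\E_{\mu_0}[\phi_i]
&=\E\Big[\big(\widehat Z(f_{n,i})-\widehat Z(f_{n-1})\big)\ind_{\{\tau(f_{n-1})>\kappa_i\}}\Big]\\
&\le\Big(\E\big(\widehat Z(f_{n,i})-\widehat Z(f_{n-1})\big)^2\Big)^{1/2}\,\rp\big(\tau(f_{n-1})>\kappa_i\big)^{1/2}.
\end{align*}
Since $\tau(f_{n-1})$ is integrable, $\kappa_i\,\rp(\tau(f_{n-1})>\kappa_i)\to0$. Together with \eqref{eq:bump} and $\E\widehat Z(f_{n-1})^2<\infty$, this forces $\E\widehat Z(f_{n,i})^2\to\infty$ as $i\to\infty$. Choose $i$ with $\kappa_i\ge T_{n-1}$ and $\E\widehat Z(f_{n,i})^2>n$, and set $f_n=f_{n,i}$. By monotone convergence there is a $T_n\ge T_{n-1}$ with
\[
\E\big[\widehat Z(f_n)^2\,\ind_{\{\tau(f_n)\le T_n\}}\big]>n .
\]

The $f_n$ converge in $\C^s_b$ to a function $f$ in the unit ball. Every term added after step $n$ vanishes where $\cost(x)\le T_n$, so $f=f_n$ there. By \eqref{eq:local}, $\widehat Z(f)=\widehat Z(f_n)$ on $\{\tau(f_n)\le T_n\}$. Hence $\E\widehat Z(f)^2>n$ for every $n$, which is a contradiction.
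\end{proof}

\begin{rem}
Strictly below the threshold, allowing bias does not restore the square root rate. If $\Gamma>2s$ or $\theta_2>4a-2$, the corresponding case in the proof of Lemma \ref{lem:bumps} gives $\sqrt{\kappa_i}\,\E_{\mu_0}[\phi_i]\to\infty$. By \eqref{eq:local} and Markov's inequality, an algorithm with $\E\tau(0)\le\kappa_i/2$ returns the same value for $\phi_i$ and $-\phi_i$ with probability at least $\frac12$. Its root mean square error for one of these two functions is then at least $\E_{\mu_0}[\phi_i]/\sqrt2$. So the smallest worst-case error over the unit ball of $\C_b^s$ with expected budget $t$ is not $O(t^{-1/2})$.
\end{rem}

\begin{thebibliography}{99}
\bibitem{ARV} S. Agapiou, G. O. Roberts and S. J. Vollmer. Unbiased Monte Carlo: posterior estimation for intractable/infinite-dimensional models. \emph{Bernoulli} 24, 2018. Statement numbers refer to arXiv:1411.7713.
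\bibitem{AB} A. Alfonsi and V. Bally. A generic construction for high order approximation schemes of semigroups using random grids. arXiv:1905.08548.
\bibitem{CCS} N. Chopin, F. R. Crucinio and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
\bibitem{CDMR} J. Creutzig, S. Dereich, T. M\"uller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{DMR} S. Dereich, T. M\"uller-Gronbach and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
\bibitem{DG} J. Dick and M. Gnewuch. Optimal randomized changing dimension algorithms for infinite-dimensional integration on function spaces with ANOVA-type decomposition. arXiv:1306.2821.
\bibitem{GS} M. B. Giles and L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without L\'evy area simulation. \emph{Ann. Appl. Probab.} 24, 2014.
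\bibitem{GHHR} M. Gnewuch, M. Hefter, A. Hinrichs and K. Ritter. Embeddings of weighted Hilbert spaces and applications to multivariate and infinite-dimensional integration. arXiv:1608.00906.
\bibitem{HJLT} J. Heng, A. Jasra, K. J. H. Law and A. Tarakanov. On unbiased estimation for discretized models. arXiv:2102.12230.
\bibitem{JOA} P. E. Jacob, J. O'Leary and Y. F. Atchad\'e. Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. Ser. B} 82, 2020.
\bibitem{KSWW} F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Wo\'zniakowski. Liberating the dimension. \emph{J. Complexity} 26, 2010.
\bibitem{Lyne} A.-M. Lyne, M. Girolami, Y. Atchad\'e, H. Strathmann and D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statist. Sci.} 30, 2015.
\bibitem{McL} D. McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 2011.
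\bibitem{MKJ} S. Moka, D. P. Kroese and S. Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843.
\bibitem{PP} T. P. Papp and S. Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{Vih} M. Vihola. Unbiased estimators and multilevel Monte Carlo. \emph{Oper. Res.} 66, 2018.
\bibitem{WW} G. W. Wasilkowski and H. Wo\'zniakowski. On tractability of path integration. \emph{J. Math. Phys.} 37, 1996.
\end{thebibliography}

\end{document}
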